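# Analytic perturbations of controlled systems under a parity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semilinear control systems with an analytic nonlinearity, whose linearization is exactly controllable up to a finite dimensional space in every time $T>T_0$. We assume a parity condition, which is a counterpart of the Hermes condition and holds for every odd nonlinearity. We prove that, for $T>2T_0$, the states reached from the origin by small controls fill a neighbourhood of the origin in an analytic submanifold of finite codimension, and we determine the order of the control cost. The factor $2$ is optimal in this class. Under the same assumptions, local exact controllability is equivalent to a nonlinear Fattorini-Hautus test, which involves only stationary problems. We check this test for some nonlocal Schrödinger and wave equations and for the modified Korteweg-de Vries equation.

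## 1. Introduction and main results

This work concerns the local exact controllability of nonlinear systems whose linearization misses finitely many directions. Duprez and Olive [DO18] proved that a compact perturbation of an exactly controllable linear system loses at most finitely many directions, and that the Fattorini-Hautus test detects them. Olive [Oli26] recently developed the corresponding method for null controllability. When the test fails, the linear theory does not tell whether a nonlinear term restores the lost directions, nor in what time.

For partial differential equations, this question is usually treated one equation at a time by power series expansion. Coron and Crépeau [CC04] recovered one lost direction of the Korteweg-de Vries equation at the third order, in any time. At the other critical lengths, some directions appear at the second order. Controllability then holds in large time [Cer07, CC09] and fails in small time for controls that are small in suitable Sobolev norms [CKN24, NX25]. We refer to [BMo14, Bou24] for bilinear Schrödinger equations, and to [Cor07, Chapter 8] and [Mar26, Section 4] for the methods.

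In finite dimension, the role of parity is explained by general theorems. Brunovský [Bru76] proved that accessible odd systems are locally controllable. Sussmann [Sus83, Sus87] proved the conjecture of Hermes that an accessible system is small-time locally controllable if Lie brackets of even order in the control bring no new direction. See [BM26] for recent developments. These proofs do not transfer to our setting: the brackets may be undefined, and a finite speed of propagation rules out short-time variations. We prove here an infinite dimensional counterpart of these theorems, with an optimal time (Theorem 1.1), and we express its hypotheses by stationary problems (Theorem 1.2 and Corollary 1.3).

We first fix the framework; see [TW09] for the linear theory. Let $H$ and $U$ be real Hilbert spaces, let $A$ generate a $C_0$-semigroup $S(t)$ on $H$, and let $B\in\mathcal L(U,D(A^*)')$ be admissible. Set $\mathcal U_T=L^2(0,T;U)$ and $\Phi_Tu=\int_0^TS(T-t)Bu(t)\,dt$. Spaces are complexified when needed, and the inner product $\langle\cdot,\cdot\rangle$ is then extended bilinearly. Our first assumption is:

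**(H1)** There is $T_0\ge0$ such that $\operatorname{Im}\Phi_T$ has finite codimension for every $T>T_0$.

By [DO18, Theorem 1.2], (H1) holds if $A=A_0+K$ with $K$ compact and $(A_0,B)$ exactly controllable in every time $T>T_0$. By [DO18, Lemma 2.1 and Theorem 4.1], it implies that $R=\operatorname{Im}\Phi_T$ is closed and independent of $T>T_0$, and that $N=R^\perp$ is an $A^*$-invariant subspace of $D(A^*)\cap\ker B^*$. The eigenvectors of $A^*$ in $N$ are exactly the nonzero elements of the spaces $\ker(\lambda-A^*)\cap\ker B^*$. We call them *unobservable eigenvectors*, and we denote by $\sigma_F$ the finite set of their eigenvalues.

We study the system
$$y'=Ay+F(y)+Bu,\qquad y(0)=y^0,\qquad F(y)=\sum_{k\ge2}\frac1{k!}F_k(y,\dots,y),\tag{1.1}$$
under the following assumption.

**(H2)** The maps $F_k:V^k\to H$ are bounded, symmetric and $k$-linear, where $V$ is a Banach space continuously embedded in $H$. For every $T>0$, with $\mathcal X_T=C([0,T];H)\cap L^2(0,T;V)$, the solution map of $y'=Ay+Bu+f$, $y(0)=y^0$, is bounded from $H\times\mathcal U_T\times L^1(0,T;H)$ to $\mathcal X_T$, and
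$$\|F_k(y_1,\dots,y_k)\|_{L^1(0,T;H)}\le k!\,C_T^k\prod_j\|y_j\|_{\mathcal X_T}.$$

With $V=H$, this covers every analytic $F:H\to H$ such that $F(0)=0$ and $DF(0)=0$. By the implicit function theorem, for small $(y^0,u)$ the system (1.1) has a unique small solution in $\mathcal X_T$, which depends analytically on the data. We write $E_T(y^0,u)=y(T)$ and $E_T(u)=E_T(0,u)$.

We say that (1.1) is *locally exactly controllable in a set $\mathcal M\ni0$ in time $T$* if, for every $\eta>0$ and all sufficiently small $y^0,y^1\in\mathcal M$, there is $u\in\mathcal U_T$ with $\|u\|\le\eta$ and $E_T(y^0,u)=y^1$. We omit $\mathcal M$ when $\mathcal M=H$.

A vector $v\in H$ is a *variation of order $k$* if there are a time $T>0$ and an analytic curve $\varepsilon\mapsto u_\varepsilon\in\mathcal U_T$ such that
$$u_0=0,\qquad E_T(u_\varepsilon)=\varepsilon^kv+O(\varepsilon^{k+1}).$$
No bound is imposed on this time. Let $R_k$ be the span of the variations of order at most $k$. Then $R=R_1\subset R_2\subset\cdots$, so these spaces are closed and eventually equal to a space $R_\infty$. Extending controls by zero shows that they are invariant under $S(t)$. Set $W_1=R$ and $W_k=R_k\cap R_{k-1}^\perp$, and let $\Pi_k$ be the orthogonal projection onto $W_k$. The *parity condition* is
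$$W_k=\{0\}\quad\text{for every even }k.\tag{P}$$

Our first result describes the reachable states.

**Theorem 1.1.** *Assume (H1), (H2) and (P). There are an analytic submanifold $\mathcal M\ni0$ of $H$, with tangent space $R_\infty$ at $0$, and a local analytic diffeomorphism $\Psi$ of $H$, with $\Psi(0)=0$ and $D\Psi(0)=\mathrm{Id}$, such that:*

*(i) For every $T>0$, we have $E_T(y^0,u)\in\mathcal M$ for all small $y^0\in\mathcal M$ and $u\in\mathcal U_T$.*

*(ii) For every $T>2T_0$, the system (1.1) is locally exactly controllable in $\mathcal M$ in time $T$.*

*(iii) For every $T>2T_0$, there is $C>0$ such that, for all small $y^1\in\mathcal M$,*
$$\frac1C\sum_k\|\Pi_k\Psi(y^1)\|^{1/k}\le\inf\{\|u\|:E_T(u)=y^1\}\le C\sum_k\|\Pi_k\Psi(y^1)\|^{1/k}.$$

Thus the time depends neither on the number of lost directions nor on the orders at which they are recovered.

Our second result replaces variations by stationary problems. Let $[n]=\{1,\dots,n\}$, and call $I\subset[n]$ *proper* if $I\ne\emptyset$ and $I\neq[n]$. A *harmonic family of order $n\ge2$ at $\lambda$* consists of complex numbers $s_1,\dots,s_n$ with sum $\lambda$, and of vectors $(y_I,u_I)\in V\times U$, such that for every proper $I$
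$$s_I:=\sum_{i\in I}s_i\notin\sigma_F,\qquad(s_I-A)y_I=Bu_I+G_I,\qquad G_I:=\sum F_r(y_{J_1},\dots,y_{J_r}).\tag{1.2}$$
The last sum runs over the partitions $\{J_1,\dots,J_r\}$ of $I$ with $r\ge2$, and it also defines $G_{[n]}$.

Let $\phi$ be an unobservable eigenvector with eigenvalue $\lambda$. Its *order* $\operatorname{ord}\phi$ is the least $n$ such that $\langle G_{[n]},\phi\rangle\ne0$ for some harmonic family of order $n$ at $\lambda$. If there is no such $n$, the order is infinite.

**Theorem 1.2.** *Assume (H1) and (H2).*

*(i) If $F$ is odd, then (P) holds.*

*(ii) If $A^*$ is diagonalizable on $N$ over $\mathbb C$, then (P) holds if, and only if, no unobservable eigenvector has finite even order.*

*(iii) If (P) holds, then $\operatorname{ord}\phi=\inf\{k:\phi\not\perp R_k\}$ for every unobservable eigenvector $\phi$.*

**Corollary 1.3.** *Assume (H1), (H2) and (P). The following are equivalent:*

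*(a) The system (1.1) is locally exactly controllable in some time.*

*(b) It is locally exactly controllable in every time $T>2T_0$.*

*(c) (Nonlinear Fattorini-Hautus test.) Every unobservable eigenvector has finite order.*

*In that case, let $m$ be the largest of these orders, with $m=1$ if $N=\{0\}$. The controls in (b) can be chosen with $\|u\|\le C(\|y^0\|+\|y^1\|)^{1/m}$, and this exponent is optimal.*

**Remark 1.4.** When $T_0=0$, we obtain small-time local controllability. When $T_0>0$, the factor $2$ cannot be lowered, even for a cubic nonlinearity and one lost direction (Proposition 4.2). This differs from the linear result of [DO18], where every $T>T_0$ suffices.

**Remark 1.5.** Condition (P) does not require $F$ to be odd. The computations of [CC04], where $F(y)=-yy_x$, say that $R_1=R_2\ne R_3=H$.

Several ideas below come from finite dimensional control theory. Lemma 2.1 uses a maximal rank argument in the spirit of [SJ72]. The graded approximation and the estimate in Theorem 1.1(iii) are modelled on [Sus83, BS90, Bel96], although our coordinates are built without Lie brackets. The use of a loop with controllable linearization is Coron's return method [Cor07]. The equations (1.2) are those of the harmonic probing of Volterra series [BR71]. The optimal time comes from combining the Borsuk-Ulam theorem with Lemma 2.2, which is related to Sontag's result [Son92] on the abundance of nonsingular controls.

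Section 2 contains the proofs and Section 3 the examples. Section 4 discusses the time and the hypotheses. One step of the proof of Theorem 1.2 is postponed to Appendix A.

## 2. Proofs of the results

We will apply the same arguments to (1.1) and to its polynomial approximations, so we isolate what they have in common. We denote concatenation of controls by $\diamond$, and the zero control on $(0,t)$ by $0_t$.

An *analytic system* on a real Hilbert space $X$ is a family of analytic maps $E_t:X\times\mathcal U_t\to X$, $t>0$, each defined near $(0,0)$ and vanishing at that point, such that:

- **(S1)** $E_{t+t'}(x,u\diamond u')=E_{t'}(E_t(x,u),u')$ near the origin.
- **(S2)** For $T>T_0$, the range of $\partial_uE_T(0,0)$ is a fixed closed subspace $R$ of finite codimension $d$.
- **(S3)** For every $t$, the operator $\partial_xE_t(0,0)$ preserves $R$ and induces an invertible map on $X/R$.

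The system (1.1) has these properties. Indeed, $S(t)$ induces on $H/R$ a matrix exponential, whose generator has spectrum $\sigma_F$.

The *corank* of a control is $\operatorname{cork}u=\operatorname{codim}\operatorname{Im}DE_T(u)$. For $T>T_0$, let $\Pi$ be the orthogonal projection onto $R$ and let $L_T:R\to\mathcal U_T$ be a bounded right inverse of $DE_T(0)$. For small $u$, write $D=DE_T(u)$ and set
$$\Gamma_T(u)=D\big(\mathrm{Id}-L_T(\Pi DL_T)^{-1}\Pi D\big).$$
The second factor is a projection onto $\ker\Pi D$, so $\operatorname{Im}\Gamma_T(u)=\operatorname{Im}D\cap R^\perp$. Since $\Pi D$ maps onto $R$,
$$\operatorname{cork}u=d-\operatorname{rank}\Gamma_T(u).\tag{2.1}$$
The minors $\det(\langle\Gamma_T(u)w_i,e_j\rangle)$, with fixed $w_i\in\mathcal U_T$ and $e_j\in R^\perp$, are analytic in $u$. On a small ball, the corank therefore attains its minimum $c(T)$ on a dense open set. We call the controls of this set *regular*.

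Near a regular control $u^*$, the map $E_T$ is a submersion onto an analytic submanifold of codimension $c(T)$. To see this, project onto $\operatorname{Im}DE_T(u^*)$ and use the implicit function theorem to write $E_T$ as $(\xi,w)\mapsto(\xi,f(\xi,w))$. Minimality of the corank forces $\partial_wf=0$.

Finally, $DE_t(0,0):X\times\mathcal U_t\to X$ is onto for every $t$. This follows from (S2) and (S3) if $t>T_0$, and then from (S1) for all $t$. Surjectivity being an open condition, (S1) gives for small controls
$$\operatorname{cork}(u\diamond w)\le\operatorname{cork}u,\qquad\operatorname{cork}(0_t\diamond u)\le\operatorname{cork}u.\tag{2.2}$$
In particular, $c(T)$ is nonincreasing.

**Lemma 2.1.** *For an analytic system, $c(T)$ has the same value $c$ for all $T>T_0$. Moreover, there is an analytic submanifold $\mathcal M\ni0$ of codimension $c$ with the property (i) of Theorem 1.1.*

*Proof.* We begin with an observation. Suppose that $T_1>T_0$ and $c(T_1+t)=c(T_1)$, and let $u^*\in\mathcal U_{T_1}$ be small and regular. By (2.2), $0_t\diamond u^*$ is regular. The local image of $E_{T_1}$ at $u^*$ is contained in that of $E_{T_1+t}$ at $0_t\diamond u^*$. These two manifolds have the same codimension, so they coincide near $E_{T_1}(u^*)$.

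Every interval $(T_0,T)$ contains times $T_1<T_1+h$ at which the corank has the same minimum $c$. Assume that $c(T_1+jh)=c$ for some $j\ge1$, and choose a small regular $u^*\in\mathcal U_{T_1}$. By the observation, for $u'$ near $0_{jh}\diamond u^*$ there is $u$ near $u^*$ such that $E_{T_1+jh}(u')=E_{T_1}(u)$. For small $w\in\mathcal U_h$ we obtain
$$E_{T_1+(j+1)h}(u'\diamond w)=E_{T_1+h}(u\diamond w).$$
Since $u^*\diamond0_h$ is regular, the right-hand side lies in a fixed manifold of codimension $c$. The corank is thus at least $c$ on an open set of small controls, and $c(T_1+(j+1)h)=c$. Induction and monotonicity prove the first assertion.

Now fix $T_1>T_0$ and a small regular $u^*\in\mathcal U_{T_1}$. Write the local image of $E_{T_1}$ at $u^*$ as $\{\rho^*=0\}$, where $\rho^*$ is an analytic submersion into $\mathbb R^c$, and set
$$\rho(x)=\rho^*(E_{T_1}(x,u^*)),\qquad\mathcal M=\{\rho=0\}.$$
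The operator $DE_{T_1}(0,u^*)$ is onto and $D\rho^*\,\partial_uE_{T_1}(0,u^*)=0$. Hence $\rho$ is a submersion at $0$. The observation, with $t=T_1+1$, shows that $E_{T_1+1}(w)\in\mathcal M$ for small $w$. The same is true for shorter times, by starting with a zero control.

For $t\le1$, the analytic function $(x,w)\mapsto\rho(E_t(x,w))$ on $\mathcal M\times\mathcal U_t$ therefore vanishes when $x=E_{T_1}(u)$ and $u,w$ are small. For regular $u$, these points $x$ fill open subsets of $\mathcal M$ arbitrarily close to $0$. So the function vanishes identically near $(0,0)$. Iterating with (S1) gives every $t>0$. ∎

The next lemma is what makes the time independent of $d$.

**Lemma 2.2.** *For an analytic system, $T>T_0$ and $n\ge1$, there is an $n$-dimensional subspace of $\mathcal U_T$ in which every sufficiently small nonzero control is regular.*

*Proof.* Fix $T'\in(T_0,T)$ and $0<\theta_0<T'-T_0$. By Lemma 2.1 and (2.2), some small regular control in $\mathcal U_{T'}$ vanishes on $(0,\theta_0)$. Let $g$ be a minor of $\Gamma_{T'}$ of order $d-c$ that is nonzero at this control. Then $g(u)\ne0$ implies that $u$ is regular.

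For $\theta\le\theta_0$, the restriction of $g$ to controls supported in $[\theta,T']$ vanishes at $0$ to a finite order, which is nondecreasing in $\theta$. This order has a constant value $p$ on some interval $[\theta_1,\theta_2]$ with $0<\theta_2-\theta_1<T-T'$. If $p=0$, all small controls are regular, so we assume $p\ge1$. On controls supported in $[\theta_1,T']$ we have
$$g(u)=Q(u)+O(\|u\|^{p+1}),$$
where $Q$ is a form of degree $p$ which does not vanish identically on controls supported in $[\theta_2,T']$.

We now discretize. Divide $[\theta_1,T']$ into intervals of length $h$, and consider step functions supported there with values in a subspace of $U$ of finite dimension $b$. Number their coordinates $x_1,x_2,\dots$ in chronological order, using the same basis on each interval. Let $j_0=\lfloor(\theta_2-\theta_1)/h\rfloor$. By density, we can choose the subspace and $h$ so that $j_0\ge np^2$ and $Q(x)$ contains a monomial involving only indices $i>j_0b$.

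For $0\le j\le j_0$, let $\tau_jx$ be the control $x$ delayed by $jh$ and truncated at $T'$. Thus $(\tau_jx)_i=x_{i-jb}$, with $x_i=0$ for $i\le0$. The control $0_{T-T'}\diamond x$ has the form $0\diamond\tau_jx\diamond w$. By (2.2), for small $x$,
$$g(\tau_jx)\ne0\text{ for some }j\quad\Longrightarrow\quad0_{T-T'}\diamond x\text{ is regular}.\tag{2.3}$$

Give $x_i$ the mass $\alpha_i=(p+1)^{-i}$, and give a monomial the sum of the masses of its factors. Distinct monomials of degree $p$ have distinct masses, by uniqueness of expansions in base $p+1$. Let $\gamma\mathfrak m$, with $\gamma\ne0$, be the lightest term of $Q$, and let $I$ be its set of indices. Since $p\alpha_{j_0b+1}<\alpha_{j_0b}$, all indices in $I$ exceed $j_0b$.

Substituting $\tau_jx$ either annihilates a monomial or multiplies its mass by $(p+1)^{jb}$. The lightest term of $Q(\tau_jx)$ is therefore $\gamma\mathfrak m(\tau_jx)$, whose set of indices is $I-jb$. Each of these sets meets at most $p^2$ of them, because $|I|\le p$. We can thus choose $j_1,\dots,j_n$ such that the sets $I-j_lb$ are pairwise disjoint.

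For $a\in\mathbb R^n$ and $\kappa>0$, set $x_i(a)=\kappa^{\alpha_i}a_l$ if $i\in I-j_lb$, and $x_i(a)=0$ for the remaining indices. Then
$$Q(\tau_{j_l}x(a))=\kappa^{\beta_l}\big(\gamma a_l^p+r_l(a)\big),$$
where $\beta_l$ is the mass of the lightest term and $r_l$ is a form of degree $p$ whose coefficients tend to $0$ with $\kappa$. Fix $\kappa$ so that $|r_l(a)|\le\frac12|\gamma|\,|a|_\infty^p$ for all $l$. For small $a\ne0$, choosing $l$ with $|a_l|=|a|_\infty$ gives $g(\tau_{j_l}x(a))\ne0$. The lemma follows from (2.3). ∎

**Lemma 2.3.** *Suppose that an analytic system is odd, that is, $E_t(-x,-u)=-E_t(x,u)$. For every $T>2T_0$, there are arbitrarily small regular controls $\bar u\in\mathcal U_T$ with $E_T(\bar u)=0$.*

*Proof.* Let $\mathcal V\subset\mathcal U_{T/2}$ be given by Lemma 2.2 with $n=d+1$. For small $u\in\mathcal V$, the implicit function theorem gives a unique small $\xi(u)\in R$ such that
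$$r(u):=E_T\big(u\diamond L_{T/2}\xi(u)\big)\in R^\perp.$$
By uniqueness, $\xi$ is odd, and so is the continuous map $r$. Since $\dim R^\perp=d$, the Borsuk-Ulam theorem gives a zero $u$ of $r$ on every small sphere of $\mathcal V$. This $u$ is regular, and by (2.2) so is $\bar u=u\diamond L_{T/2}\xi(u)$. ∎

We return to (1.1), which need not be odd, and construct an odd approximation of it. A *chart* is a local analytic diffeomorphism of $H$ that fixes $0$ and is tangent to the identity. Conjugating the maps $E_t$ by a chart changes neither their linearization nor the variations, and we keep the notation $E_t$.

Fix $k\ge1$. Write $x=x'+x''$ with $x'\in R_k$ and $x''\in R_k^\perp$, and set
$$\delta_\varepsilon x=\sum_{j\le k}\varepsilon^j\Pi_jx+\varepsilon^{k+1}x''.$$
A continuous polynomial $P$ has *weight* $l$ if $P(\delta_\varepsilon x,\varepsilon u)=\varepsilon^lP(x,u)$. A chart is *$k$-adapted* if, in this chart:

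- **(a)** For every $t$ and $u\in\mathcal U_t$, the vector $\delta_\varepsilon^{-1}E_t(\varepsilon u)$ has a limit as $\varepsilon\to0$.
- **(b)** For some $t$, the $R_k$-component of this limit, as a function of $u$, has a surjective differential at some point.

By analyticity, (a) means that $\Pi_jE_t(u)=O(\|u\|^j)$ for $j\le k$ and $E_t(u)''=O(\|u\|^{k+1})$.

**Lemma 2.4.** *In a $k$-adapted chart, the map*
$$\widetilde E_t(\varepsilon,x,u)=\delta_\varepsilon^{-1}E_t(\delta_\varepsilon x,\varepsilon u)$$
*extends analytically to $\varepsilon=0$, and*
$$\widetilde E_t(0,x,u)=\widehat E_t(x',u)+M_tx''+q_t(x',u).\tag{2.4}$$
*Here $\widehat E_t$ is a polynomial with values in $R_k$, $M_t$ is an invertible operator on $R_k^\perp$, and $q_t$ is a polynomial of weight $k+1$ with values in $R_k^\perp$.*

*If moreover $W_j=\{0\}$ for all even $j\le k$, then for every $T>2T_0$ there is $\bar u\in\mathcal U_T$ such that*
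$$\widehat E_T(0,\bar u)=0,\qquad\operatorname{Im}\partial_u\widehat E_T(0,\bar u)=R_k.\tag{2.5}$$

*Proof.* Consider the component of $E_t$ on which $\delta_\varepsilon$ acts by $\varepsilon^j$, where $j\le k+1$. Group its Taylor series by weight, and suppose that the first nonzero term $P$ has weight $l<j$. Since $l\le k$, $P$ does not depend on $x''$.

Let $T$ be a time given by (b). For $w\in\mathcal U_T$, set $x_\varepsilon=\delta_\varepsilon^{-1}E_T(\varepsilon w)$ and $x_0=\lim x_\varepsilon$. We have
$$E_t(\delta_\varepsilon x_\varepsilon,\varepsilon u)=E_{T+t}(\varepsilon(w\diamond u)).$$
Dividing the component under consideration by $\varepsilon^l$ and using (a), we find $P(x_0',u)=0$. By (b), the points $x_0'$ fill a nonempty open subset of $R_k$. Hence $P=0$, a contradiction. This proves the analytic extension.

The form (2.4) follows from the weights. The operator $M_t$ is the map induced by $S(t)$ on $H/R_k$, so it is invertible.

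Passing to the limit in (S1) shows that $\widetilde E_t(0,\cdot,\cdot)$, and hence $\widehat E_t$, satisfy (S1). We have $\partial_u\widehat E_t(0,0)=\Phi_t$. The operator $\partial_x\widehat E_t(0,0)$ is block diagonal, and its block on $W_j$, for $j\ge2$, is the invertible map induced by $S(t)$ on $R_j/R_{j-1}$. So $\widehat E$ is an analytic system on $R_k$. By (b), homogeneity and Lemma 2.1, it has $c=0$.

Under the last assumption, $\delta_{-1}=-\mathrm{Id}$ on $R_k$. By homogeneity $\widehat E$ is then odd, and Lemma 2.3 gives (2.5). ∎

**Lemma 2.5.** *If $W_j=\{0\}$ for all even $j<k$, there is a $k$-adapted chart. If $F$ is odd, then (P) holds.*

*Proof.* The identity is $1$-adapted. Suppose that we have a $k$-adapted chart and that $W_j=\{0\}$ for all even $j\le k$. We construct a $(k+1)$-adapted chart. Fix $T$ and $\bar u$ as in (2.5).

Call $u\in\mathcal U_t$ a *loop* if $\widehat E_t(0,u)=0$. Let $Z\subset R_k^\perp$ be the span of the vectors $q_t(0,u)$, over all times $t$ and all loops $u$. By (S1),
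$$q_{t+t'}(0,u\diamond u')=M_{t'}q_t(0,u)+q_{t'}(\widehat E_t(0,u),u').\tag{2.6}$$
Taking $u'=0$ shows that $M_{t'}Z=Z$. Let $\pi$ be the orthogonal projection onto $(R_k\oplus Z)^\perp$.

*Step 1: the new chart.* By (2.5), there is an analytic map $x'\mapsto w(x')$ near $0$ such that $w(0)=\bar u$ and $\widehat E_T(x',w(x'))=0$. For small $u\in\mathcal U_t$ and $x'=\widehat E_t(0,u)$, the control $u\diamond w(x')$ is a loop. So (2.6) gives
$$\pi q_t(0,u)=-\pi M_T^{-1}q_T(x',w(x')).$$
The right-hand side is an analytic function of $x'$, independent of $t$. Let $h$ be its part of weight $k+1$. Replacing $u$ by $\varepsilon u$ and comparing powers of $\varepsilon$, we get
$$\pi q_t(0,u)=h(\widehat E_t(0,u))\quad\text{for all }t\text{ and }u.$$
The polynomial $h$ has no linear term, since the weights on $R_k$ are at most $k$. Thus $x\mapsto x-h(x')$ is a chart. It leaves the components in $R_k\oplus Z$ unchanged, and after this change $\pi E_t(u)=O(\|u\|^{k+2})$ for every $t$. In particular, $R_{k+1}\subset R_k\oplus Z$.

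*Step 2: $Z=W_{k+1}$.* We work in the old chart. Let $u\in\mathcal U_t$ be a loop at which $\partial_u\widehat E_t$ is onto. The implicit function theorem gives an analytic curve $u(\varepsilon)$, with $u(0)=u$, along which the $R_k$-component of $\widetilde E_t(\varepsilon,0,u(\varepsilon))$ vanishes. Then
$$E_t(\varepsilon u(\varepsilon))=\varepsilon^{k+1}q_t(0,u)+O(\varepsilon^{k+2}),$$
so $q_t(0,u)\in R_{k+1}$. For an arbitrary loop $u$, this applies to $\bar u$ and to $u\diamond\bar u$. By (2.6), $M_Tq_t(0,u)\in R_{k+1}$. Hence $Z=M_TZ\subset R_{k+1}$. Together with Step 1, this gives $Z=W_{k+1}$, and property (a) at level $k+1$ in the new chart.

*Step 3: property (b).* Let $r=\dim Z$. We choose loops $u_i\in\mathcal U_{t_i}$ in the order $i=r,\dots,1$, so that the vectors
$$z_i=M_{t_{i+1}+\dots+t_r+T}\,q_{t_i}(0,u_i)$$
form a basis of $Z$. This is possible because each $M_t$ is an automorphism of $Z$. Multiples of loops are loops. At the control $a_1u_1\diamond\cdots\diamond a_ru_r\diamond\bar u$, we therefore have
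$$\widehat E=0,\qquad q=\sum_ia_i^{k+1}z_i+q_T(0,\bar u).$$
At $a=(1,\dots,1)$, the derivatives in $a$ span $Z$, and the derivatives in the last control project onto $R_k$. This proves (b) at level $k+1$.

Finally, let $F$ be odd, and assume inductively that the system is odd in the $k$-adapted chart. If $k+1$ is even, then $q_t(0,\cdot)$ is both even and odd. It vanishes, so $W_{k+1}=Z=\{0\}$ and we can take $h=0$. If $k+1$ is odd, then $h$ is odd, because $\delta_{-1}=-\mathrm{Id}$ on $R_k$. In both cases the system remains odd and the induction continues. This proves (P). ∎

*Proof of Theorem 1.1.* Let $\mathcal M$ be given by Lemma 2.1, so that (i) holds. Every variation is tangent to $\mathcal M$ at $0$, hence $c\le c_\infty:=\operatorname{codim}R_\infty$.

To prove the reverse inequality, choose $m$ with $R_m=R_\infty$, and let $\pi_\infty$ be the orthogonal projection onto $R_\infty^\perp$. For $k\ge m$, let $\Psi_k$ be a $k$-adapted chart and set $\rho_k=\pi_\infty\Psi_k$. In the original coordinates, for $T>T_0$, we have $\rho_k(E_T(u))=O(\|u\|^{k+1})$. Consequently
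$$D\rho_k(E_T(u))\,\Gamma_T(u)=O(\|u\|^k).$$
The operator $\mathrm{Id}-\pi_\infty+D\rho_k(E_T(u))$ on $N$ is close to the identity. After multiplication by it, $c_\infty$ of the $d$ rows of $\Gamma_T(u)$ are $O(\|u\|^k)$. So every minor of $\Gamma_T$ of order greater than $d-c_\infty$ is $O(\|u\|^k)$. Since $k$ is arbitrary, these analytic functions vanish. By (2.1), $c\ge c_\infty$. Thus the tangent space of $\mathcal M$ at $0$ is $R_\infty$.

We now work in an $m$-adapted chart $\Psi$, in which $\mathcal M$ is locally a graph over $R_m$. Let $T>2T_0$, and let $\bar u$ be as in (2.5). Apply the implicit function theorem to the $R_m$-component of $\widetilde E_T$ at $(0,0,\bar u)$. We obtain $\eta>0$ such that, whenever
$$0<\varepsilon\le\eta,\qquad\|\delta_\varepsilon^{-1}x^0\|\le\eta,\qquad\|\delta_\varepsilon^{-1}(x^1)'\|\le\eta,\tag{2.7}$$
there is a control $u$ with $\|u\|\le\varepsilon(\|\bar u\|+1)$ and $E_T(x^0,u)'=(x^1)'$.

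If $x^0,x^1\in\mathcal M$ and $\eta$ are small, then $E_T(x^0,u)\in\mathcal M$, and therefore $E_T(x^0,u)=x^1$. This proves (ii). For $x^0=0$, we can take $\varepsilon$ proportional to $\sum_k\|\Pi_kx^1\|^{1/k}$, which gives the upper bound in (iii). The lower bound is property (a) of the chart. ∎

It remains to compare variations with harmonic families.

**Lemma 2.6.** *Let $\phi$ be an unobservable eigenvector with eigenvalue $\lambda$, and let $n\ge2$. Suppose that $W_j=\{0\}$ for all even $j<n$. Then $\operatorname{ord}\phi\le n$ if, and only if, $\phi\not\perp R_n$.*

*Proof.* The "if" part is proved in Appendix A. For the converse, assume $\phi\perp R_n$. It is enough to show that $\langle G_{[n]},\phi\rangle=0$ for every harmonic family of order $n$ at $\lambda$, since the assumptions also hold for smaller orders.

Write $\varepsilon_I=\prod_{i\in I}\varepsilon_i$. Solve the complexified system (1.1) with initial state $\sum\varepsilon_Iy_I$ and control $\sum\varepsilon_Ie^{s_It}u_I$, both sums running over proper $I$. By (1.2) and induction on $|I|$, the coefficient of $\varepsilon_I$ in the solution is $e^{s_It}y_I$ for proper $I$. The coefficient of $\varepsilon_{[n]}$ is
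$$\zeta(t)=\int_0^te^{\lambda r}S(t-r)G_{[n]}\,dr.$$

Pass to an $n$-adapted chart, and let $x_I$ be the coefficient of $\varepsilon_I$ in the new initial state. At time $t$, the coefficients are $e^{s_It}x_I$ for proper $I$, and $e^{\lambda t}x_{[n]}+\zeta(t)$ for $I=[n]$.

We claim that $x_I\in R_{|I|}$ for proper $I$. Fix any nonempty $I\subset[n]$, and assume the claim for all nonempty $J\subsetneq I$. The nonlinear Taylor terms of $E_t$ that contribute to the coefficient of $\varepsilon_I$ then have weight at most $|I|$. By Lemma 2.4, they take their values in $R_{|I|}$. So does the linear term in the control. Hence this coefficient equals $S(t)x_I$ modulo $R_{|I|}$.

For proper $I$, we get $e^{s_It}x_I-S(t)x_I\in R_{|I|}$ for all $t$. Since $s_I\notin\sigma_F$, this proves the claim. For $I=[n]$, we get
$$e^{\lambda t}x_{[n]}+\zeta(t)-S(t)x_{[n]}\in R_n.$$
Pairing with $\phi$ yields $te^{\lambda t}\langle G_{[n]},\phi\rangle=0$. ∎

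*Proof of Theorem 1.2.* Item (i) is part of Lemma 2.5. Lemma 2.6 gives (iii), and hence the "only if" part of (ii).

Suppose that $A^*$ is diagonalizable on $N$ and that (P) fails. Let $n$ be the first even integer with $W_n\ne\{0\}$. The $A^*$-invariant space $R_{n-1}^\perp\subset N$ is spanned by eigenvectors, so one of them is not orthogonal to $R_n$. By Lemma 2.6, its order is $n$. ∎

*Proof of Corollary 1.3.* By Theorem 1.1, both (a) and (b) are equivalent to $R_\infty=H$. The space $R_k^\perp\subset N$ is finite dimensional and $A^*$-invariant, so it is nonzero exactly when it contains an eigenvector. By Theorem 1.2(iii), $R_k=H$ if, and only if, all orders are at most $k$.

This gives the equivalence with (c), and shows that $m$ is the first index with $R_m=H$. The cost estimate follows from (2.7). Its optimality follows from Theorem 1.1(iii), with $\Psi(y^1)\in W_m$. ∎

## 3. Examples

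In the first two examples, the test takes a simple form: it is the linear Fattorini-Hautus test, with the region where the nonlinearity acts added to the control region.

Let $\nu\in\{2,3\}$. Let $\Omega$ be either the torus $\mathbb T^\nu$, or a smooth bounded domain of $\mathbb R^\nu$ with Dirichlet boundary conditions. On the torus, $H^1_0$ means $H^1$. Let $\chi\in C^\infty(\overline\Omega)$ be real, not identically zero, and nowhere zero on $\partial\Omega$. Given $a_1,\dots,a_P\in C^\infty(\overline\Omega)$, set
$$\omega=\{\chi\ne0\},\qquad\omega_F=\bigcup_p\{a_p\ne0\}.$$

**Theorem 3.1.** *Let $K$ be a compact complex-linear operator on $L^2(\Omega)$. Consider*
$$y_t=i\Delta y+Ky+\sum_{p=1}^Pa_p|y|^{2p}y+\chi u,$$
*with $H=U=H^2\cap H^1_0(\Omega)$. If no eigenfunction of $-i\Delta+K^*$ vanishes on $\omega\cup\omega_F$, this system is locally exactly controllable in every time $T>0$. Otherwise, it is not locally exactly controllable in any time.*

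**Theorem 3.2.** *Let $K$ be a bounded operator on the real space $L^2(\Omega)$, let the $a_p$ be real, and let $P=1$ if $\nu=3$. Consider*
$$y_{tt}=\Delta y+Ky+\sum_{p=1}^Pa_py^{2p+1}+\chi u,$$
*with $H=H^1_0\times L^2$ and $U=L^2$. Assume that $y_{tt}=\Delta y+\chi u$ is exactly controllable in every time $T>T_0$. If no eigenfunction of $\Delta+K^*$ vanishes on $\omega\cup\omega_F$, the nonlinear system is locally exactly controllable in every time $T>2T_0$. Otherwise, it is not locally exactly controllable in any time.*

In particular, with the usual cubic term, both equations are locally exactly controllable for every such $K$. For the linear Schrödinger equation, a term of rank one can already destroy controllability [DO18, Theorem 3.1].

**Theorem 3.3.** *For all $L>0$, $T>0$ and real $\beta\ne0$, the system*
$$y_t+y_x+y_{xxx}+\beta y^2y_x=0,\qquad y(t,0)=y(t,L)=0,\qquad y_x(t,L)=u(t),$$
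*with $H=L^2(0,L)$ and $U=\mathbb R$, is locally exactly controllable in time $T$.*

These three nonlinearities are odd, so (P) will hold. The negative statements are immediate: an eigenfunction vanishing on $\omega\cup\omega_F$ gives a nonzero linear functional of the state that solves an uncontrolled linear equation.

For the positive statements, we use harmonic families of order $2p+1$ with exponents
$$s=\lambda-2p\sigma\qquad\text{and}\qquad\sigma\pm i\tau_j\quad(1\le j\le p),\tag{3.1}$$
where the $\tau_j$ are real and $-\operatorname{Re}\sigma$ is large. Every proper partial sum then has a real part of large modulus, so it lies outside $\sigma_F$. When $A$ generates a group, we solve (1.2) for $|I|\ge2$ with the resolvent, taking $u_I=0$.

We also use the following consequence of the uniqueness of the Laplace transform:
$$\langle(\lambda+t-A)^{-1}Bu,z\rangle=0\text{ for all }u\in U\text{ and all large }t\quad\Longrightarrow\quad z\in N.\tag{3.2}$$

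Finally, let $\psi\not\equiv0$ be a continuous function that vanishes on $\omega$. Through a point where $\psi\ne0$, there is a segment contained in $\Omega$ with both ends in $\omega$. On the torus, we take a piece of a dense line. On a thin tube around this segment, we use Euclidean coordinates $(x_1,x_\perp)$, with $0<x_1<l$.

Choose $\theta\in C_c^\infty(0,l)$ equal to $1$ except on two end portions of the tube that are compactly contained in $\omega$. Then $\theta\psi=\psi$ in the tube. In the computations below, the terms containing derivatives of $\theta$ have the form $\chi u$ with $u\in C_c^\infty(\Omega)$. We denote by $b$ any real smooth function of $x_\perp$ with compact support in the cross-section.

*Proof of Theorem 3.1.* Assumption (H2) holds because $H$ is an algebra. Let $A=i\Delta+K$. The pair $(i\Delta,\chi)$ is exactly controllable in $L^2$ in every time, by [Jaf90, Kom92] on the torus and by [Mac94] in a domain. By [DO18], the pair $(A,\chi)$ satisfies (H1) in $L^2$ with $T_0=0$.

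For large real $\gamma$, the isomorphisms $\gamma-A$ and $\gamma-i\Delta$ from $H$ to $L^2$ transform the linear system in $H$ into a system in $L^2$ with generator $A$ and control operator
$$(\gamma-A)\chi(\gamma-i\Delta)^{-1}.$$
This operator differs from $\chi$ by a compact one, and the input map of a compact control operator is compact. Hence (H1) also holds in $H$ with $T_0=0$.

Complexifying the real space $H$ amounts to treating $y$ and $\tilde y=\bar y$ as independent unknowns. An unobservable eigenvector is then a functional
$$(y,\tilde y)\longmapsto\int y\bar\varphi+\int\tilde y\,\tilde\varphi,$$
where each of $\varphi$ and $\tilde\varphi$ is zero or an eigenfunction of $-i\Delta+K^*$ vanishing on $\omega$. Indeed, composing with the resolvent shows that such a functional is bounded on $L^2\times L^2$. These functions belong to $H^2$, so they are continuous.

Let $p$ be the least index such that $a_p\varphi$ or $a_p\tilde\varphi$ is nonzero. Complex conjugation preserves the order, so we may assume that $\psi=a_p\bar\varphi\not\equiv0$.

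Suppose that the order is infinite. In (3.1), take $\sigma$ real and use the vectors $(y,0)$, $(z_j,0)$ and $(0,\bar z_j)$, where
$$y=(s-A)^{-1}\chi u,\qquad z_j=(\sigma-i\tau_j-A)^{-1}\chi u_j.$$
The functional annihilates the nonlinear terms of degree less than $2p+1$. The term of degree $2p+1$ gives
$$\int\psi\,y\,|z_1|^2\cdots|z_p|^2=0.\tag{3.3}$$

Set $b_1=(i\Delta b-\sigma b)/2$ and $w_\mu=e^{i\mu x_1}\theta\,(b+\mu^{-1}x_1b_1)$. A direct computation gives
$$(\sigma-i\mu^2-i\Delta)w_\mu=\chi u_\mu+O(\mu^{-1})\quad\text{in }L^2.$$
As $\mu\to\infty$, $w_\mu$ tends weakly to $0$, so $Kw_\mu\to0$. The resolvent of $A$ is bounded in $L^2$ on the vertical line of abscissa $\sigma$. Therefore
$$(\sigma-i\mu^2-A)^{-1}\chi u_\mu=w_\mu+o(1)\quad\text{in }L^2.$$

Use these functions for $z_1,\dots,z_p$ in (3.3), and pass to the limit in one factor at a time, the others being bounded. We obtain $\int\psi b^{2p}y=0$. By (3.2), the functions $\psi b^{2p}$ all lie in a fixed finite dimensional space. This is impossible, since infinitely many $b$ with disjoint supports give nonzero functions. Corollary 1.3 concludes the proof. ∎

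*Proof of Theorem 3.2.* The operator $(y,v)\mapsto(0,Ky)$ is compact on $H$, so (H1) holds. Sobolev embeddings give (H2). The unobservable eigenvectors are the functionals
$$(y,v)\longmapsto\int(\lambda y+v)\varphi,\qquad(\Delta+K^*)\varphi=\lambda^2\varphi,\quad\chi\varphi=0,\quad\varphi\neq0.$$
Let $p$ be the least index with $\psi=a_p\varphi\not\equiv0$, and suppose that the order is infinite.

For an exponent $\varsigma$, the solutions of the first order equations in (1.2) are the pairs $(z,\varsigma z)$ with $(\varsigma^2-\Delta-K)z=\chi u$. When $|\operatorname{Re}\varsigma|$ is large and fixed, the spectral theorem and a Neumann series give
$$\|(\varsigma^2-\Delta-K)^{-1}\|_{\mathcal L(L^2)}\le C/|\varsigma|.$$
Since $(\varsigma^2-\Delta-K)(e^{-\varsigma x_1}\theta b)=\chi u+O(1)$ in $L^2$, there is a solution $z=e^{-\varsigma x_1}\theta b+O(|\varsigma|^{-1})$.

Use these solutions for the exponents $\sigma\pm i\tau_j$, now with complex $\sigma$, and let $\tau_j\to\infty$ successively. For $\operatorname{Re}s$ large and every solution $y$ with exponent $s$, we find
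$$\int\psi\,e^{(s-\lambda)x_1}\,b^{2p}\,y=0.\tag{3.4}$$

Next we take a spherical wave for $y$. For $\ell>0$, let $r=|(x_1+\ell,x_\perp)|$, and let $b_0$ be a smooth function with small support and $b_0(0)=1$. As before, there is a solution
$$y=e^{-s(r-\ell)}\,r^{-(\nu-1)/2}\,\theta(x_1)\,b_0\Big(\frac{x_\perp}{x_1+\ell}\Big)+O(|s|^{-1})\quad\text{in }L^2,$$
because the amplitude $a$ satisfies $2\partial_ra+(\nu-1)a/r=0$ where $\theta'=0$.

Let $\operatorname{Im}s\to\infty$. In (3.4), take for $b^{2p}$ an approximate identity at $x_\perp=0$, of width $|s|^{-2/3}$. Its $L^2$ norm is $O(|s|^{2/3})$, so the remainder in $y$ contributes $o(1)$. On its support, $s(r-\ell-x_1)=O(|s|^{-1/3})$. Hence
$$\int_0^l\psi(x_1,0)\,e^{-\lambda x_1}(x_1+\ell)^{-(\nu-1)/2}\,dx_1=0\qquad\text{for all }\ell>0.$$
Expanding in powers of $1/\ell$ shows that all moments of $\psi(x_1,0)e^{-\lambda x_1}$ vanish. So $\psi$ vanishes on the segment, a contradiction. ∎

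The idea of varying the curvature of a wave front to obtain weighted integrals along one ray comes from nonlinear inverse problems [FO20].

*Proof of Theorem 3.3.* Rosier [Ros97] proved the linear estimates in (H2) with $V=H^1(0,L)$. The trilinear estimate follows from $\mathcal X_T\subset L^4(0,T;L^\infty)$. He also proved an observability inequality with a compact remainder in every time, which gives (H1) with $T_0=0$; see [DO18, Section 4]. Here $A^*z=z'''+z'$, and every $z\in D(A^*)$ satisfies $z(0)=z(L)=z'(0)=0$.

Let $\phi$ be an unobservable eigenvector of infinite order. Use (3.1) with $p=1$, $\sigma$ real, and $(y_I,u_I)=0$ for $|I|=2$. After an integration by parts, we get
$$\int_0^L\phi'\,y\,|z|^2=0$$
for $y=(s-A)^{-1}Bu$ and for every solution of $z'''+z'+(\sigma+i\tau)z=0$ with $z(0)=z(L)=0$.

As $\tau\to+\infty$, the characteristic roots are
$$\mu_0=i\tau^{1/3}+o(1),\qquad\mu_\pm=\tfrac12(\pm\sqrt3-i)\tau^{1/3}+o(1).$$
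The two boundary conditions are satisfied by $z=e^{\mu_0x}+c_-e^{\mu_-x}+c_+e^{\mu_+(x-L)}$, with bounded $c_\pm$. Then $|z|^2\to1$ boundedly on $(0,L)$, so $\int\phi'y=0$.

By (3.2), $\phi'\in N\subset D(A^*)$. Thus $\phi(0)=\phi'(0)=\phi''(0)=0$, and the equation $\phi'''+\phi'=\lambda\phi$ forces $\phi=0$, a contradiction. ∎

## 4. Additional comments

The semilinear form (1.1) was needed only for the stationary test. The proof of Theorem 1.1 uses only (S1)–(S3), with $\partial_xE_t(0,0)$ in place of $S(t)$. We have therefore proved the following statement, in which the control may enter nonlinearly.

**Theorem 4.1.** *The conclusions of Theorem 1.1 hold for every analytic system satisfying (P), and in particular for every odd analytic system.*

A particular system may be controllable before $2T_0$, but no better bound holds for the whole class.

**Proposition 4.2.** *For every $T_*<2$, there is a system (1.1) with a cubic nonlinearity, satisfying (H1) with $T_0=1$ and $\dim N=1$, (H2), and the nonlinear Fattorini-Hautus test, which is not locally exactly controllable in any time $T\le T_*$.*

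*Proof.* Choose $0<\eta<1/2$ with $2-2\eta\ge T_*$. On $H=L^2(0,1)\times\mathbb R$, consider
$$y_t+y_x=0,\qquad y(t,0)=u(t),\qquad z'=\Big(\int_0^\eta y\,dx\Big)\Big(\int_{1-\eta}^1y\,dx\Big)^2.$$
Then $T_0=1$, and $N$ is spanned by $\phi=(0,1)$, with $\lambda=0$. The exponents $(1,1,-2)$ and the vectors $(e^{-s_jx},0)$ give $\langle G_{[3]},\phi\rangle>0$, so the test holds.

Start from $0$, and suppose that $y(T)=0$ with $T\le2-2\eta$. Then $u(t)=0$ for $t>T-1$. The first integral vanishes for $t\ge T-1+\eta$, and the second for $t\le1-\eta$. Their product is identically zero, so $z(T)=0$. No state $(0,z)$ with $z\ne0$ is reached. ∎

**Remark 4.3.** Condition (P) cannot be removed from Corollary 1.3. The system $x_1'=u$, $x_2'=x_1^2$ passes the test and is not controllable. On the other hand, (P) is not necessary for controllability in large time [Cer07], and we give no criterion when it fails.

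**Remark 4.4.** Diagonalizability cannot be removed from Theorem 1.2(ii). For the system $x_1'=u$, $x_2'=x_1^3$, $x_3'=x_2+x_1^2$, the only unobservable eigendirection has order $3$. However, starting from $0$ with a small control,
$$x_3(T)=\int_0^Tx_1^2\,\big(1+(T-t)x_1\big)\,dt\ge0.$$

## Appendix A. End of the proof of Lemma 2.6

Let $v$ be a variation of order $n$ with $\langle v,\phi\rangle\ne0$. Then $n\ge2$, since $\phi\perp R$. We construct a harmonic family of order at most $n$ that detects $\phi$. No parity assumption is needed.

Starting with a zero control if necessary, we may assume that $v$ is obtained in a time $T>T_0$. Substitute $\varepsilon=\varepsilon_1+\dots+\varepsilon_n$ in the curve $u_\varepsilon$. Let $u_I(t)$ and $y_I(t)$ be the coefficients of $\varepsilon_I$ in the control and in the solution. With $G_I(t)$ defined as in (1.2), we have
$$y_I'=Ay_I+Bu_I+G_I.\tag{A.1}$$
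Moreover, $y_I(0)=0$ for all $I$, $y_I(T)=0$ for proper $I$, and $y_{[n]}(T)=n!\,v$. Hence
$$\mathcal I:=\int_0^Te^{-\lambda t}\langle G_{[n]}(t),\phi\rangle\,dt=n!\,e^{-\lambda T}\langle v,\phi\rangle\ne0.$$

Call a function $f$ on $\mathbb R$ *$\sigma$-periodic* if $f(t+T)=e^{\sigma T}f(t)$. We norm such states, controls and sources by $\mathcal X_T$, $\mathcal U_T$ and $L^1(0,T;H)$. On these spaces, the maps $\mathcal T_af=e^{-\sigma a}f(\cdot+a)$ define a strongly continuous action of $\mathbb R/T\mathbb Z$. Its eigenvectors are the exponentials $e^{st}f_0$ with $s\in\sigma+(2\pi i/T)\mathbb Z$.

Suppose that $\operatorname{Re}\sigma\notin\operatorname{Re}\sigma_F$. The map
$$(y^0,u)\longmapsto(e^{\sigma T}-S(T))y^0-\Phi_Tu$$
is onto $H$, since $e^{\sigma T}-S(T)$ is invertible on $H/R$. So there is a bounded linear map $\mathcal G_0$ that assigns to each $\sigma$-periodic source $f$ a $\sigma$-periodic solution $(y,u)$ of $y'=Ay+Bu+f$. The average
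$$\mathcal G_\sigma f=\frac1T\int_0^T\mathcal T_{-a}\,\mathcal G_0\,\mathcal T_af\,da$$
has the same property and commutes with the action. It therefore maps an exponential to an exponential with the same exponent.

Take $\sigma_1=\dots=\sigma_{n-1}=M$ and $\sigma_n=\lambda-(n-1)M$, with $M$ real and large. The proper partial sums satisfy $\operatorname{Re}\sigma_I\notin\operatorname{Re}\sigma_F$. For proper $I$, extend $(y_I,u_I)$ to a $\sigma_I$-periodic function. Since $y_I(0)=y_I(T)=0$, the equation (A.1) holds on $\mathbb R$. Thus
$$(y_I,u_I)=w_I+\mathcal G_{\sigma_I}G_I,\tag{A.2}$$
where $w_I$ is a $\sigma_I$-periodic solution of $y'=Ay+Bu$.

Now regard the $w_I$ as independent variables. The equations (A.2) determine all $(y_I,u_I)$ recursively, and hence they determine $\mathcal I$. By induction, $y_I$ is a sum over the partitions $\{J_1,\dots,J_r\}$ of $I$ of bounded $r$-linear functions of $w_{J_1},\dots,w_{J_r}$. The same is true of $\mathcal I$, with the partitions of $[n]$ into $r\ge2$ blocks.

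At least one of these terms is nonzero. Fix the corresponding partition $\{J_1,\dots,J_r\}$, and set all the other $w_I$ equal to zero. Only this term remains. By Fejér's theorem, exponential solutions span a dense subspace of the $\sigma_{J_j}$-periodic solutions of $y'=Ay+Bu$. By multilinearity, we can therefore replace each $w_{J_j}$ by an exponential solution, with an exponent $s_j$, and keep $\mathcal I\ne0$.

With this choice, $(y_I,u_I)$ vanishes unless $I$ is a union of blocks. In that case it is an exponential, whose exponent is the sum of the corresponding $s_j$. For proper $I$, this sum has real part $\operatorname{Re}\sigma_I$, so it lies outside $\sigma_F$.

Finally, $G_{[n]}(t)=e^{(s_1+\dots+s_r)t}G$ for some $G\in H$, and $s_1+\dots+s_r-\lambda\in(2\pi i/T)\mathbb Z$. Since $\mathcal I\ne0$, we must have $s_1+\dots+s_r=\lambda$ and $\langle G,\phi\rangle\ne0$. The amplitudes, indexed by sets of blocks, form the required harmonic family of order $r\le n$. ∎
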